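# OPTIMALITY CONDITIONS FOR CONVEX SEMI-INFINITE PROGRAMS WITH QUASIANALYTIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimality is characterized, with no constraint qualification, for convex semi-infinite programs whose constraint function is analytic, or lies in a quasianalytic Denjoy–Carleman class, jointly in the variable and the index. For any compact index set, the parametric test of Ben-Tal, Kerzner and Zlobec is replaced by one system in finitely many derivatives at the point tested. It can also be replaced by a linear system on the affine hull of the feasible set. Each of the three tests is valid throughout a Denjoy–Carleman class exactly when the class is quasianalytic. On that affine hull, the normalized constraints always satisfy Slater's condition. If the index set is also definable (for instance subanalytic), optimality in \(\mathbb R^n\) is equivalent to finitely many relations among Taylor coefficients along at most \(n\) arcs of indices. The number \(n\) is best possible. The results are applied to constrained Chebyshev approximation in several variables.

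## 1. INTRODUCTION

A semi-infinite program has finitely many variables and infinitely many constraints. Even when it is convex, the gradients of the binding constraints need not decide whether a feasible point \(x^*\) is optimal.

Ben-Tal, Kerzner and Zlobec [1, Theorem 1] proposed a test which needs no constraint qualification, extending the finite theory of [3]. It requires a system of inequalities in a direction \(d\) to be inconsistent for every value of a parameter \(\alpha^*>0\). The gradients in this system are evaluated at the unknown point \(x^*+\alpha^*d\). The test also needs some uniformity in the index, and the journal version [2] assumes a "uniform mean value property". Our aim is to obtain primal and dual characterizations which use only derivatives at \(x^*\), and to find how much regularity of the data they require.

Later work has taken two main directions. The conditions of Thibault [8], of Jeyakumar, Lee and Dinh [9], and of Caro, Correa and Hantoute [10] hold for very general convex data. They involve limits or closures, together with approximate subgradients or subgradients at nearby points. Closer to this paper are the finite conditions based on immobile indices and their immobility orders. They were obtained in [11] for an interval of indices, and in [13] for faithfully convex constraints with polyhedral index sets. Index sets given by nonlinear inequalities are treated in [12], under assumptions weaker than the usual constraint qualifications.

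We assume that the constraint function is quasianalytic, which includes every real analytic function. The constraints may be nonlinear, the index may have any dimension, and nothing is assumed about the binding or immobile indices. This is more smoothness than is assumed in [1] or [8]–[10]. However, we show that the theorem of [1], as well as its strengthening here, fails in every Denjoy–Carleman class which is not quasianalytic.

Section 2 contains the primal characterizations. Section 3 shows that normalization restores Slater's condition on the affine hull of the feasible set. Both sections allow any compact index set. Section 4 gives the dual characterizations. For definable index sets it shows that a finite Taylor expansion at no more than \(n\) binding indices proves optimality. Section 5 solves an approximation problem in which the expansion must be taken along a curved arc.

Several ideas are borrowed. Successive reduction to subspaces follows Abrams and Kerzner [4] and Borwein and Wolkowicz [5]. The use of Helly's theorem follows [6], [7]. The order of a constraint along an arc extends the immobility order of [11]. For analytic families, Lemma 1 is an inequality of the Bernstein type studied in [14]; related uniform bounds on orders of vanishing are due to Miller [15].

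## 2. CHARACTERIZATION THEOREMS

We study the problem

\[
\text{(P)}\qquad \min f^0(x)\quad\text{s.t.}\quad f(x,t)\le 0\ \text{ for all } t\in T,\qquad x\in\mathbb R^n .
\]

Here \(f^0\) is convex and differentiable, and \(T\) is a compact subset of an open set \(U\subset\mathbb R^\ell\). The function \(f\) is \(C^\infty\) on \(\mathbb R^n\times U\), and \(f_t=f(\cdot,t)\) is convex for \(t\in T\). Several families of constraints are brought to this form by translating their index sets to disjoint positions.

The feasible set is denoted by \(F\), and \(x^*\in F\) is the point tested. An index \(t\in T\) is *binding* if \(f(x^*,t)=0\). For a smooth function \(g\) of \(x\), put

\[
D^jg[d]=\frac{\partial^j}{\partial\alpha^j}\,g(x^*+\alpha d)\Big|_{\alpha=0}.
\]

**Definition 1.** Let \(M_0=1\), let the sequence \(M_k/k!\) be nondecreasing and logarithmically convex, and put \(\mu_k=M_k/M_{k-1}\). Suppose that \(\sup_k\mu_k^{1/k}<\infty\). The *Denjoy–Carleman class* \(\mathcal C\) consists of the smooth functions \(\varphi\) which, on each compact subset of their domain, satisfy \(|\partial^\beta\varphi|\le ab^{|\beta|}M_{|\beta|}\) for some \(a,b\) and all \(\beta\). The class is *quasianalytic* if \(\sum_k1/\mu_k=\infty\).

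The choice \(M_k=k!\) gives the real analytic functions. Every class contains these and is closed under sums, products, composition and differentiation. By the Denjoy–Carleman theorem [20, Section 1.3], a function of a quasianalytic class on a connected domain is zero if all its derivatives vanish at one point.

Fix a quasianalytic class. A set is *definable* if it is obtained by finitely many Boolean operations and projections from inequalities in polynomials and in restrictions of functions of the class to compact boxes. A map is definable if its graph is. Semialgebraic sets and compact subanalytic sets are definable. Closures, derivatives, and suprema over definable sets preserve definability. The definable sets form a polynomially bounded o-minimal structure, and we use the following facts from [16, Section 5].

**(O1)** If \(Z\) is definable and \(z_0\in\operatorname{cl}Z\), there is a definable \(C^\infty\) map \(\zeta\) on some interval \([0,\varepsilon]\) with \(\zeta(0)=z_0\) and \(\zeta(s)\in Z\) for \(s>0\).

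**(O2)** A definable function \(\varphi:(0,\varepsilon)\to\mathbb R\) either vanishes for all small \(s\), or satisfies \(|\varphi(s)|\ge s^a\) for some positive integer \(a\) and all small \(s\).

Consider the following conditions on \(d\in\mathbb R^n\):

\[
\begin{aligned}
&\text{(A)} && d^{\top}\nabla f^0(x^*)<0;\\
&(\mathrm S_1) && f(x^*,t)+d^{\top}\nabla f_t(x^*+d)\le0\quad\text{for all }t\in T;\\
&(\mathrm S_2) && f(x^*,t)+d^{\top}\nabla f_t(x^*)+\sum_{j=2}^N\big|D^jf_t[d]\big|\le0\quad\text{for all }t\in T;\\
&(\mathrm S_3) && f(x^*,t)+d^{\top}\nabla f_t(x^*)\le0\quad\text{for all }t\in T,\qquad x^*+d\in\operatorname{aff}F .
\end{aligned}
\]

After denominators are cleared, conditions (B) and (C) of [1, Theorem 1] say that \(\alpha^*d\) satisfies \((\mathrm S_1)\). The test of [1] is therefore the inconsistency of (A), \((\mathrm S_1)\).

**THEOREM 1.** *Let \(f\) belong to a quasianalytic class, and let \(K\subset\mathbb R^n\) be a compact box. There is an integer \(N\ge2\), independent of \(f^0\), such that the following are equivalent for every \(x^*\in F\cap K\):*

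*(a) \(x^*\) is an optimal solution of (P);*

*(b) the system (A), \((\mathrm S_1)\) is inconsistent;*

*(c) the system (A), \((\mathrm S_2)\) is inconsistent;*

*(d) the linear system (A), \((\mathrm S_3)\) is inconsistent.*

*Every larger \(N\) has the same property.*

The proof rests on estimates which remain uniform as a constraint degenerates to the zero function. Write \(\|\varphi\|_{\kappa,B}=\max_{|\beta|\le\kappa}\max_B|\partial^\beta\varphi|\). Balls are closed and have positive radius.

**Lemma 1.** *Let \(B\) be a ball centred at \(0\), and let \(Y\) be a compact definable set. Let \(\Phi(z,y)\) belong to the quasianalytic class near \(B\times Y\), and put \(\Phi_y=\Phi(\cdot,y)\).*

*(i) For each \(\kappa\) and each ball \(B'\subset B\), there is \(C\) such that \(\|\Phi_y\|_{\kappa,B}\le C\|\Phi_y\|_{0,B'}\) for all \(y\in Y\).*

*(ii) There are \(N\) and \(C\) such that \(\|\Phi_y\|_{0,B}\le C\max_{|\beta|\le N}|\partial^\beta\Phi_y(0)|\) for all \(y\in Y\).*

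*Proof.* (i) The functions \(p(y)=\|\Phi_y\|_{\kappa,B}\) and \(q(y)=\|\Phi_y\|_{0,B'}\) are definable. If no \(C\) exists, the set
\[
\{(y,u)\in Y\times(0,\infty):q(y)<u\,p(y)\}
\]
has a point \((y_0,0)\) in its closure. Let \((y(s),u(s))\) be the curve given by (O1). Since \(p(y(s))>0\) for \(s>0\), (O2) gives \(p(y(s))\ge s^a\) for small \(s\).

Let \(V\) be the span of the functions \(\partial_y^\beta\Phi(\cdot,y_0)\), \(|\beta|\le a\), on \(B\). As \(|y(s)-y_0|=O(s)\), Taylor's formula in \(y\) gives
\[
\Phi_{y(s)}=\psi_s+\rho_s,\qquad \psi_s\in V,\qquad \|\rho_s\|_{\kappa,B}=O(s^{a+1})=o\big(p(y(s))\big).
\]
By quasianalyticity, \(\|\cdot\|_{0,B'}\) is a norm on the finite-dimensional space \(V\). Hence \(\|\psi\|_{0,B'}\ge c\|\psi\|_{\kappa,B}\) on \(V\) for some \(c>0\). It follows that \(q(y(s))\ge(c-o(1))\,p(y(s))\), which contradicts \(u(s)\to0\).

(ii) We may suppose that some \(\Phi_y\) is nonzero on \(B\). Let \(B_r\) be the ball of radius \(r\) about \(0\). Let \(\omega(r)\) be the infimum of \(\|\Phi_y\|_{0,B_r}/\|\Phi_y\|_{0,B}\) over those \(y\) for which the denominator is nonzero. This function is definable, and it is positive by (i). Thus \(\omega(r)\ge r^N\) for some \(N\) and all small \(r\). Taylor's formula in \(z\), together with (i) for \(\kappa=N+1\), gives
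\[
r^N\|\Phi_y\|_{0,B}\le\|\Phi_y\|_{0,B_r}\le C_1\max_{|\beta|\le N}|\partial^\beta\Phi_y(0)|+C_2r^{N+1}\|\Phi_y\|_{0,B}.
\]
The constants do not depend on \(y\) or on small \(r\). Fixing a small \(r\) with \(C_2r\le1/2\) proves (ii). ∎

*Proof of Theorem 1.* Choose a finite union \(Y\) of compact boxes with \(T\subset Y\subset U\). Put
\[
h(\alpha)=f(x^*+\alpha d,t)-f(x^*,t)-\alpha d^{\top}\nabla f_t(x^*).
\]
Apply Lemma 1 to \(h\), with \(B=[-1,1]\), \(B'=[0,1]\) and parameters \(x^*\in K\), \(|d|\le1\), \(t\in Y\). For \(t\in T\) the function \(h\) is convex and \(h(0)=h'(0)=0\), so \(\|h\|_{0,B'}=h(1)\). We obtain \(N\ge2\) and \(C\ge1\) such that, for \(x^*\in K\), \(|d|\le1\) and \(t\in T\),
\[
0\le h''(\alpha)\le Ch(1)\qquad(|\alpha|\le1),\tag{1}
\]
\[
C^{-1}h(1)\le\sum_{j=2}^N|h^{(j)}(0)|\le Ch(1).\tag{2}
\]
The same holds for any larger \(N\), with another \(C\).

Fix \(x^*\in F\cap K\). For any \(d\), define the following functions of \(t\in T\):
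\[
E_0(d)=h(1),\qquad E_1(d)=h'(1),\qquad E_2(d)=\sum_{j=2}^N|h^{(j)}(0)|,
\]
\[
\sigma(d)=-f(x^*,t)-d^{\top}\nabla f_t(x^*).
\]
Inequalities between them are meant for all \(t\in T\). Each \(E_i(d)\) is nonnegative. The inequality \(E_0(d)\le\sigma(d)\) says that \(x^*+d\in F\); call it \((\mathrm S_0)\). For \(i=1,2\), the inequality \(E_i(d)\le\sigma(d)\) is \((\mathrm S_i)\). By convexity, \(x^*\) is nonoptimal exactly when (A), \((\mathrm S_0)\) is consistent.

For \(0\le\alpha\le1\), the convexity of \(h\) and the inequality \(\sigma(0)\ge0\) give
\[
E_i(\alpha d)\le\alpha E_i(d),\qquad \sigma(\alpha d)\ge\alpha\sigma(d).\tag{3}
\]
Suppose that \(d\) solves (A), \((\mathrm S_j)\) for some \(j\in\{0,1,2\}\). By (3) we may assume \(|d|\le1\). From (1), (2) and \(h(1)\le h'(1)\) we get, for each \(i\in\{0,1,2\}\),
\[
E_i(\alpha d)\le C\alpha^2E_0(d)\le C^2\alpha^2E_j(d)\le C^2\alpha^2\sigma(d).
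\]
For \(\alpha=C^{-2}\) the last term is \(\alpha\sigma(d)\le\sigma(\alpha d)\). So \(\alpha d\) solves (A), \((\mathrm S_i)\). This proves that (a), (b) and (c) are equivalent.

Every solution of \((\mathrm S_0)\) solves \((\mathrm S_3)\), so (d) implies (a). Conversely, let \(d\) solve (A), \((\mathrm S_3)\). Then \(L=\operatorname{aff}F-x^*\) is not \(\{0\}\). Choose a basis \(d_1,\dots,d_k\) of \(L\) with \(x^*+d_i\in F\) and \(|d_i|\le1\), and let \(\bar d\) be the mean of these vectors. Since \(\sigma\) is affine,
\[
\sigma(\bar d)\ge\frac1k\sum_iE_0(d_i)\ge0 .
\]
For small \(\varepsilon>0\), the vector \(e=(1-\varepsilon)d+\varepsilon\bar d\) satisfies (A), and \(\sigma(e)\ge\varepsilon\sigma(\bar d)\). Write \(e=k^{-1}\sum_ic_id_i\) and put \(c=\max|c_i|\). If \(0<\alpha\le1\) and \(\alpha c\le1\), the convexity of \(E_0\) and (1) give
\[
E_0(\alpha e)\le\frac1k\sum_iE_0(\alpha c_id_i)\le Cc^2\alpha^2\,\frac1k\sum_iE_0(d_i)\le Cc^2\alpha^2\sigma(\bar d).
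\]
By (3), \(\sigma(\alpha e)\ge\alpha\varepsilon\sigma(\bar d)\). Hence \(\alpha e\) solves (A), \((\mathrm S_0)\) for small \(\alpha>0\), and \(x^*\) is not optimal. ∎

**Remark 1.** Suppose that the constraints are convex functions from one finite-dimensional space of analytic functions on \(\mathbb R^n\), indexed by an arbitrary set. Scale the nonzero coefficient vectors to unit length and take their closure as \(T\). This changes neither \(F\) nor the three systems, so Theorem 1 applies with no assumption on the dependence on the index. For polynomials of degree at most \(k\), where \(k\geq2\), one may take \(N=k\). For affine constraints the sum in \((\mathrm S_2)\) vanishes, and one recovers [1, Corollary 3].

The next result shows that the hypothesis is sharp among Denjoy–Carleman classes.

**THEOREM 2.** *Let \(\mathcal C\) be a Denjoy–Carleman class which is not quasianalytic. There are two programs, with \(n=1\), \(f^0(x)=-x\) and \(f\in\mathcal C\), having the following properties.*

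*(i) In the first, (A), \((\mathrm S_1)\) is inconsistent at a nonoptimal feasible point.*

*(ii) In the second, there is an optimal point at which (A), \((\mathrm S_3)\) is consistent, and (A), \((\mathrm S_2)\) is consistent for every \(N\).*

*Proof.* We use [20, Theorem 1.3.5]: if \(a_0\ge a_1\ge\dots>0\) and \(a=\sum a_k<\infty\), there is a smooth \(\chi\ge0\), supported in \([0,a]\), with \(\int\chi=1\) and \(|\chi^{(k)}|\le2^k/(a_0\cdots a_k)\).

Take \(a_0=\delta\) and \(a_k=\min(\delta,2/\mu_k)\). Then \(a\to0\) as \(\delta\to0\), and \(a_k=2/\mu_k\) for all large \(k\). After translation we obtain, for each \(j\ge1\), a function \(\chi_j\ge0\) of integral 1, supported in \((1/(j+1),1/j)\). It satisfies \(|\chi_j^{(k)}|\le b_jM_k\) for all \(k\), with some \(b_j\ge1\). Put
\[
\psi_j(x)=\int_0^x(x-y)\chi_j(y)\,dy,\qquad \varphi_j(x)=\psi_j(x)-x\psi_j(1).
\]
These functions are convex, \(\varphi_j(0)=\varphi_j(1)=0\), and \(|\varphi_j'|\le1\). For \(x\ge1/j\) we have \(\varphi_j'(x)=1-\psi_j(1)>0\).

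(i) Let \(T=[0,1]\) and
\[
f(x,t)=\sum_{j\ge1}2^{-j}b_j^{-2}\chi_j(t)\varphi_j(x).
\]
The derivative \(\partial_x^k\partial_t^l\) of the \(j\)-th term is bounded by \(2^{-j}(1+|x|)M_kM_l\), and \(M_kM_l\le M_{k+l}\). Hence \(f\in\mathcal C\). Both 0 and 1 are feasible, so \(x^*=0\) is not optimal.

Condition (A) means \(d>0\). Since \(f(0,t)=0\), condition \((\mathrm S_1)\) then requires \(\partial_xf(d,t)\le0\) for all \(t\). This fails when \(j\ge1/d\) and \(\chi_j(t)>0\).

(ii) Take the single constraint \(\psi_1(x)\le0\), and let \(x^*\) be the least point of the support of \(\chi_1\). Then \(F=(-\infty,x^*]\), so \(x^*\) is optimal. The function \(\psi_1\) and all its derivatives vanish at \(x^*\). Therefore \(d=1\) solves both systems. ∎

**Remark 2.** Part (i) is a counterexample to Theorem 1 of the report [1] as stated there. In the proof of that theorem, the point supplied by the mean value theorem depends on \(t\) and may approach \(x^*\). Estimate (1) provides the missing uniformity.

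## 3. PROGRAMS WITH NORMALIZED CONSTRAINTS

In this section and the next, unless stated otherwise, \(f\) belongs to a quasianalytic class, \(x^*\in F\cap K\), and \(N\) is as in (2).

**Definition 2.** Let \(X=x^*+L\) be an affine subspace, and put
\[
\nu_X(t)=\max\{|f(x,t)|:x\in X,\ |x-x^*|\le1\}.
\]
The set \(G(X)\) of *normalized constraints* is the closure in \(C^\infty(X)\) of
\[
\{f_t|_X/\nu_X(t):t\in T,\ \nu_X(t)>0\}.
\]
Convergence in \(C^\infty(X)\) means uniform convergence of each derivative on bounded sets. Gradients of functions on \(X\) are taken in \(L\).

**Lemma 2.** *(i) The set \(G(X)\) is compact and consists of convex functions. A point \(x\in X\) is feasible exactly when \(g(x)\le0\) for all \(g\in G(X)\).*

*(ii) No \(g\in G(X)\) vanishes on a nonempty relatively open subset of \(X\).*

*(iii) Let \(g\in G(X)\) and \(d\in L\). If \(D^jg[d]=0\) for \(1\le j\le N\), then \(g\) is constant on the line \(x^*+\mathbb Rd\).*

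*Proof.* Let \(\Pi\) be the orthogonal projector onto \(L\). Apply Lemma 1(i) to \(f(x^*+\Pi z,t)\), with \(t\in Y\) and \(Y\) as in the proof of Theorem 1. On each bounded set, every derivative of \(f_t|_X\) is bounded by a constant times \(\nu_X(t)\). In particular, \(f_t\) vanishes on \(X\) if \(\nu_X(t)=0\). Compactness follows from the Arzelà–Ascoli theorem. Convexity and weak inequalities pass to limits, which completes (i).

The inequalities of Lemma 1 are homogeneous and also pass to limits. Thus a member of \(G(X)\) which vanishes on a relatively open set vanishes on the unit ball of \(X\) about \(x^*\). But its maximum modulus there is 1. This proves (ii).

For (iii) we may assume \(|d|\le1\). For each \(R\ge1\), Lemma 1(i) and (2) give
\[
\max_{|\alpha|\le R}|h(\alpha)|\le C_R\sum_{j=2}^N|h^{(j)}(0)|\qquad(t\in T).
\]
Divide by \(\nu_X(t)\) and pass to the limit. The same inequality then holds for \(g(x^*+\alpha d)-g(x^*)-\alpha D^1g[d]\), and (iii) follows. ∎

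**THEOREM 3.** *Let \(f\) belong to a quasianalytic class, let \(x^*\in F\), and put \(X=\operatorname{aff}F\). Then (P) has the same feasible set as*
\[
\min f^0(x)\quad\text{s.t.}\quad x\in X,\quad g(x)\le0\ \text{ for all } g\in G(X).
\]
*This program has a compact family of smooth convex constraints. Every relative interior point of \(F\) satisfies all of them strictly.*

*Proof.* By Lemma 2(i), only the last statement needs proof. Let \(g\in G(X)\), so that \(g\le0\) on \(F\). If \(g\) vanishes at a relative interior point of \(F\), convexity makes it vanish on a neighbourhood of that point in \(X\). This contradicts Lemma 2(ii). ∎

We next express the normalized constraints through derivatives of \(f\). An *arc* is a definable \(C^\infty\) map \(\gamma:[0,\varepsilon]\to U\), possibly constant. Put
\[
f_{\gamma,q}(x)=\frac1{q!}\,\frac{\partial^q}{\partial s^q}f(x,\gamma(s))\Big|_{s=0}.
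\]
This is a finite linear combination of \(t\)-derivatives of \(f\) at \(\gamma(0)\). The arc has *order \(q\) on \(X\)* if \(f_{\gamma,q}\) is the first of these coefficients not identically zero on \(X\). If all the coefficients vanish on \(X\), the arc is *null on \(X\)*.

**Lemma 3.** *(i) If \(\gamma\) is null on \(X\), then \(f_{\gamma(s)}\) vanishes on \(X\) for all small \(s\).*

*(ii) If \(\gamma\) has order \(q\) on \(X\), then \(\nu_X(\gamma(s))\sim cs^q\) with \(c>0\). Moreover \(f_{\gamma(s)}|_X/\nu_X(\gamma(s))\) tends in \(C^\infty(X)\) to \(c^{-1}f_{\gamma,q}|_X\). We call this limit the leading form of \(\gamma\) on \(X\).*

*(iii) Every \(g\in G(X)\) is the leading form of an arc starting in \(T\). If \(T\) is definable, \(G(X)\) is exactly the set of leading forms of arcs lying in \(T\).*

*Proof.* In case (i), Taylor's formula gives \(\nu_X(\gamma(s))=O(s^a)\) for every \(a\). By (O2), \(\nu_X(\gamma(s))=0\) for small \(s\).

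In case (ii), Taylor's formula gives \(s^{-q}f_{\gamma(s)}\to f_{\gamma,q}\) in \(C^\infty(X)\). By quasianalyticity, the maximum modulus \(c\) of this limit on the unit ball of \(X\) is positive.

For (iii), take a compact definable \(Y\) with \(T\subset Y\subset U\), choosing \(Y=T\) if \(T\) is definable. Apply Lemma 1(ii), on the unit ball in \(z\), to
\[
c\,f(x^*+\Pi z,t)-c'f(x^*+\Pi z,t').
\]
The parameters are \(t,t'\in Y\), \(c,c'\in[0,1]\), \(x^*\in K\) and the orthogonal projector \(\Pi\). Let \(N'\) be the resulting order. Let \(J_Xg\) be the vector of derivatives of \(g(x^*+\Pi z)\) at \(z=0\), of orders \(0\) to \(N'\).

By homogeneity, the estimate holds for all \(c,c'\ge0\). By Lemma 1(i), it extends to every larger ball with another constant. Take \(c=1/\nu_X(t)\) and \(c'=1/\nu_X(t')\), and pass to limits. This shows that two limits \(g,g'\) of functions \(f_t|_X/\nu_X(t)\), \(t\in Y\), coincide whenever \(J_Xg=J_Xg'\).

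Now let \(g\in G(X)\). Since \(T\) is compact, some point \((t_0,J_Xg)\) with \(t_0\in T\) lies in the closure of the definable set
\[
Z_X=\{(t,\ J_Xf_t/\nu_X(t)):t\in Y,\ \nu_X(t)>0\}.\tag{4}
\]
Apply (O1), and let \(\gamma\) be the first component of the resulting curve. By (i), \(\gamma\) is not null on \(X\). Its leading form \(g'\) satisfies \(J_Xg'=J_Xg\), so \(g'=g\). Finally, the leading form of an arc in \(T\) belongs to \(G(X)\) by (ii). ∎

## 4. THE FRITZ JOHN AND KUHN-TUCKER THEORIES ALONG ARCS

We need the classical necessary condition of John [21] in the following form.

**Lemma 4.** *Let \(X=x^*+L\), and let \(G\) be a compact subset of \(G(X)\). Suppose that no \(x\in X\) satisfies both \(f^0(x)<f^0(x^*)\) and \(g(x)<0\) for all \(g\in G\). Then there are \(m\ge0\), distinct \(g_1,\dots,g_m\in G\), and numbers \(\lambda_0\ge0\), \(\lambda_1,\dots,\lambda_m>0\) of total sum 1, such that*
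\[
g_i(x^*)=0\quad(1\le i\le m),\qquad \lambda_0\nabla f^0(x^*)+\sum_{i=1}^m\lambda_i\nabla g_i(x^*)\perp L.\tag{5}
\]

*Proof.* Otherwise, strict separation of \(0\) from a compact convex set gives \(d\in L\) which satisfies (A) and has \(d^{\top}\nabla g(x^*)<0\) whenever \(g\in G\) and \(g(x^*)=0\). All members of \(G\) are nonpositive at \(x^*\). Hence each \(g\in G\) has a neighbourhood in \(G\) whose members are negative at \(x^*+\alpha d\) for all \(\alpha\) in a common interval \((0,\alpha_g]\). Finitely many such neighbourhoods cover \(G\). For small \(\alpha>0\), the point \(x^*+\alpha d\) then contradicts the hypothesis. ∎

**THEOREM 4.** *Let \(f\) belong to a quasianalytic class, let \(x^*\in F\), and write \(\operatorname{aff}F=x^*+L\). Then \(x^*\) is optimal if and only if (5) holds with \(\lambda_0=1\), for some \(m\le\dim F\), \(\lambda_i>0\) and \(g_i\in G(\operatorname{aff}F)\).*

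*Proof.* If \(x^*\) is optimal, Lemma 4 applies to \(G(\operatorname{aff}F)\). If \(\lambda_0\) were zero, convexity would give \(\sum\lambda_ig_i\ge0\) on \(\operatorname{aff}F\), contrary to Theorem 3. Divide by \(\lambda_0\) and apply Carathéodory's theorem for cones in \(L\).

Conversely, let \(x^*+d\in F\). Then \(d\in L\) and \(d^{\top}\nabla g_i(x^*)\le g_i(x^*+d)\le0\). So (5) gives \(d^{\top}\nabla f^0(x^*)\ge0\). ∎

Theorem 4, like \((\mathrm S_3)\), presupposes knowledge of \(\operatorname{aff}F\). The next characterization does not.

**Definition 3.** A *certificate* at \(x^*\) consists of:

- arcs \(\gamma_1,\dots,\gamma_m\) lying in \(T\);
- subspaces \(\mathbb R^n=L_0\supsetneq L_1\supsetneq\dots\supsetneq L_r\);
- for each level \(j=0,\dots,r\), a set \(I_j\subset\{1,\dots,m\}\), with integers \(q_{ij}\ge0\) and multipliers \(\lambda_{ij}>0\) for \(i\in I_j\).

With \(g_{ij}=f_{\gamma_i,q_{ij}}\), these must satisfy three conditions.

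**(K1)** For \(i\in I_j\), one has \(f_{\gamma_i,p}(x^*)=0\) when \(p\le q_{ij}\), and \(\nabla f_{\gamma_i,p}(x^*)\perp L_j\) when \(p<q_{ij}\).

**(K2)** For \(j<r\), one has \(\sum_{i\in I_j}\lambda_{ij}\nabla g_{ij}(x^*)\perp L_j\), and
\[
L_{j+1}=\{d\in L_j:D^kg_{ij}[d]=0\ \text{ for } i\in I_j,\ 1\le k\le N\}.
\]

**(K3)** \(\nabla f^0(x^*)+\sum_{i\in I_r}\lambda_{ir}\nabla g_{ir}(x^*)\perp L_r\).

These conditions involve finitely many derivatives of \(f\), all taken at the points \((x^*,\gamma_i(0))\). With \(r=0\) and all \(q_{i0}=0\), they are the Kuhn–Tucker conditions.

For an arc \(\gamma\) in \(T\), put
\[
F(\gamma)=\{x:f(x,\gamma(s))\le0\ \text{ for all sufficiently small } s>0\}.
\]
This set is convex and contains \(F\).

**Lemma 5.** *Assume only that \(f\) is \(C^\infty\), that \(f_t\) is convex for \(t\in T\), and that \(x^*\) is feasible. If there is a certificate at \(x^*\), then \(x^*\) minimizes \(f^0\) on \(\bigcap_iF(\gamma_i)\). In particular, \(x^*\) is optimal.*

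*Proof.* Let \(x^*+d\in\bigcap_iF(\gamma_i)\). Suppose that \(d\in L_j\), as is true for \(j=0\). Fix \(i\in I_j\), and put \(q=q_{ij}\) and \(\varphi_p(\alpha)=f_{\gamma_i,p}(x^*+\alpha d)\) for \(0\le\alpha\le1\).

For small \(s>0\), the function \(\alpha\mapsto f(x^*+\alpha d,\gamma_i(s))\) is convex and nonpositive on \([0,1]\). If \(\varphi_0,\dots,\varphi_{p-1}\) vanish identically, then
\[
\varphi_p(\alpha)=\lim_{s\downarrow0}s^{-p}f(x^*+\alpha d,\gamma_i(s))
\]
is also convex and nonpositive. If moreover \(p<q\), then \(\varphi_p(0)=\varphi_p'(0)=0\) by (K1), so \(\varphi_p\) vanishes identically.

By induction, \(\varphi_q\) is convex and nonpositive, and \(\varphi_q(0)=0\) by (K1). Therefore
\[
d^{\top}\nabla g_{ij}(x^*)=\varphi_q'(0)\le0,
\]
with equality only if \(\varphi_q\) vanishes identically.

If \(j<r\), (K2) forces equality for every \(i\in I_j\), and hence \(d\in L_{j+1}\). Thus \(d\in L_r\). Now (K3) gives \(d^{\top}\nabla f^0(x^*)\ge0\), and so \(f^0(x^*+d)\ge f^0(x^*)\). ∎

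**THEOREM 5.** *Let \(f\) belong to a quasianalytic class, and let \(T\) be compact and definable. A feasible point \(x^*\) is optimal if and only if it has a certificate with \(m\le n\) and \(r\le n\).*

*Proof.* Sufficiency is Lemma 5. Let \(x^*\) be optimal. For a set \(\Gamma\) of arcs in \(T\), let \(G_\Gamma(X)\subset G(X)\) be the set of their leading forms on \(X\). Call \(\Gamma\) *adequate* if \(G_\Gamma(X)\) satisfies the hypotheses of Lemma 4 for every affine subspace \(X\) through \(x^*\). The proof has three parts.

(i) *An adequate set \(\Gamma\) yields a certificate with arcs from \(\Gamma\) and \(r\le n\).* Start with \(L_0=\mathbb R^n\). Given \(L_j\), apply Lemma 4 to \(G_\Gamma(X_j)\), where \(X_j=x^*+L_j\). For each function in (5), choose an arc of \(\Gamma\) of which it is the leading form. Let \(I_j\) index these arcs, and let \(q_{ij}\) be their orders on \(X_j\). The coefficients of lower order vanish on \(X_j\), and \(g_{ij}(x^*)=0\). So (K1) holds.

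If \(\lambda_0>0\), rescaling the multipliers in (5) gives (K3), and we stop with \(r=j\).

If \(\lambda_0=0\), then \(I_j\ne\emptyset\), and rescaling gives the first relation in (K2). Define \(L_{j+1}\) by the second. By Lemma 2(iii), it consists of those \(d\in L_j\) for which every \(g_{ij}\), \(i\in I_j\), vanishes on \(x^*+\mathbb Rd\). A convex function which vanishes on two lines through \(x^*\) is nonpositive on their affine hull. It attains its maximum there at \(x^*\), and so vanishes on that hull. Hence \(L_{j+1}\) is a subspace. It is smaller than \(L_j\), because \(g_{ij}\) is not identically zero on \(X_j\). The construction therefore stops with \(r\le n\).

(ii) *The set of all arcs in \(T\) is adequate.* For this set, \(G_\Gamma(X)=G(X)\) by Lemma 3(iii). Adequacy follows from Lemma 2(i) and the optimality of \(x^*\).

(iii) *Every adequate set has an adequate subset of at most \(n\) arcs.* Take the certificate given by (i). By Lemma 5, the finitely many convex sets
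\[
\{x:f^0(x)<f^0(x^*)\},\quad F(\gamma_1),\ \dots,\ F(\gamma_m)
\]
have empty intersection. Helly's theorem, which for finite families needs no closedness, gives a subfamily of at most \(n+1\) sets with empty intersection. The first set belongs to this subfamily, since all the others contain \(x^*\). So \(x^*\) minimizes \(f^0\) on \(\bigcap_{\gamma\in\Gamma'}F(\gamma)\), for a set \(\Gamma'\) of at most \(n\) of the arcs.

Each \(G_{\Gamma'}(X)\) is finite, and hence compact. If all its members are negative at \(x\in X\), then \(x\in F(\gamma)\) for every \(\gamma\in\Gamma'\), by Lemma 3(i) and (ii). Therefore \(f^0(x)\ge f^0(x^*)\), and \(\Gamma'\) is adequate.

Applying (i) to \(\Gamma'\) completes the proof. ∎

**Example 1.** Both bounds are attained by the program
\[
\min x_n\quad\text{s.t.}\quad f^1=x_1^2\le0,\qquad f^k=x_k^2-x_{k-1}\le0\quad(2\le k\le n),
\]
whose only feasible point is \(x^*=0\). All arcs are constant, so only coefficients of order 0 contribute.

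Suppose that \(L_j=\{d:d_1=\dots=d_j=0\}\) with \(j<n\). Then (K3) cannot hold at level \(j\), since every constraint gradient has last component zero. The first relation in (K2) can involve only \(f^1,\dots,f^{j+1}\), and the first \(j\) of these vanish on \(L_j\). So \(f^{j+1}\) must be used, and \(L_{j+1}=\{d\in L_j:d_{j+1}=0\}\). Every certificate therefore has \(r=n\) and uses all \(n\) constraints.

The non-binding constraints, whose role is emphasized in [1], can thus be accounted for by finitely many derivatives at binding indices.

**Corollary 1.** *Under the assumptions of Theorem 5, let \(x^*\in K\) be optimal. There are binding indices \(t_1,\dots,t_m\), with \(m\le n\), and an integer \(Q\) having the following property. Let \(\tilde f\) be \(C^\infty\) on \(\mathbb R^n\times U\) and convex in \(x\) for \(t\in T\), with \(\tilde f(x^*,\cdot)\le0\) on \(T\). If \(\tilde f\) and \(f\) have the same Taylor polynomial of degree \(Q\) at each \((x^*,t_i)\), then \(x^*\) remains optimal when \(f\) is replaced by \(\tilde f\).*

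*If \(f\) is analytic and \(T\) is subanalytic, then \(Q\) and the orders \(q_{ij}\) in Theorem 5 can be bounded independently of \(f^0\) and of \(x^*\in K\).*

*Proof.* Take the certificate of Theorem 5 and discard unused arcs. By (K1), the indices \(t_i=\gamma_i(0)\) are binding. Put \(Q=N+\max q_{ij}\), or \(Q=N\) if no arc is used. The same data form a certificate for \(\tilde f\), and Lemma 5 applies.

For the analytic class, the definable sets are the globally subanalytic sets. We use three known facts about them.

1. A definable family of nonempty sets has a definable selection [17].
2. If \(\theta(w,s)\), \(0<s<1\), is bounded and definable, there is one integer \(p\ge1\) such that, for each \(w\), the function \(\theta(w,s^p)\) agrees for small \(s>0\) with a function analytic at \(0\). This is Puiseux's theorem with parameters [18], [19, Section 1.8].
3. If \(\theta(w,s)\) is definable, only finitely many exponents \(\rho\) occur, as \(w\) varies, in relations \(\theta(w,s)\sim cs^\rho\) with \(c\ne0\) and \(s\downarrow0\) [17, 5.2].

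Consider the sets (4) with \(Y=T\). The order \(N'\) used to define them does not depend on \(x^*\in K\) or on \(\Pi\). Hence the tuples \(w=(x^*,\Pi,t_0,v)\) with \((t_0,v)\in\operatorname{cl}Z_X\) form a definable set.

By fact 1, choose definably in \((w,s)\) a point of \(Z_X\) within distance \(s\) of \((t_0,v)\). Let \(\tau(w,s)\) be its first component. By fact 2, for one \(p\) all the maps \(\gamma_w(s)=\tau(w,s^p)\) extend to arcs in \(T\) near \(s=0\). Let \(\Gamma\) be the set of these arcs.

The proof of Lemma 3(iii) shows that \(G_\Gamma(X)=G(X)\) for every \(X\) through \(x^*\). So \(\Gamma\) is adequate whenever \(x^*\in K\) is optimal. Parts (iii) and (i) of the proof of Theorem 5 then give a certificate with at most \(n\) arcs, all from \(\Gamma\).

By Lemma 3(ii), each \(q_{ij}\) is the exponent of some function \(\nu_{X'}(\gamma_w(s))\). These functions form one definable family in the parameters \(w\) and \(X'\), and this family does not involve \(f^0\). Fact 3 gives the bound. ∎

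## 5. AN APPLICATION TO CHEBYSHEV APPROXIMATION

Let \(\varphi,\varphi_1,\dots,\varphi_k\) and the bounds \(l,u\) be analytic near a compact subanalytic set \(T\subset\mathbb R^\ell\). Put \(p(x,t)=\sum_{i=1}^kx_i\varphi_i(t)\). Best uniform approximation of \(\varphi\) subject to \(l\le p\le u\) is the program
\[
\min x_{k+1}\quad\text{s.t.}\quad |\varphi(t)-p(x,t)|\le x_{k+1},\quad l(t)\le p(x,t)\le u(t)\quad\text{for all }t\in T.
\]
Either bound may be omitted.

By Theorem 5, the best approximations are characterized by certificates with at most \(k+1\) arcs. No Haar condition is needed, and the bounds may touch. Since the constraints form families affine in \(x\), only first derivatives in \(x\) occur in (K2).

**Example 2.** On \(T=[-1,1]^2\), approximate \(\varphi=t_1^6+t_2\) by \(p=x_1t_1^6+x_2t_2\), subject to
\[
p\le u=(t_2-t_1^2)^2+t_1^8 .
\]
The objective is \(x_3\), and the constraint functions are
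\[
f^1=\varphi-p-x_3,\qquad f^2=p-\varphi-x_3,\qquad f^3=p-u.
\]

The point \(x^*=(0,0,2)\) is feasible. The binding constraints are \(f^1\) at \(t=(\pm1,1)\), with gradient \((-1,-1,-1)\), and \(f^3\) at \(t=0\), with gradient \(0\). The Kuhn–Tucker conditions therefore fail.

Take three arcs:
\[
\begin{aligned}
\gamma_1(s)&=(0,-s), & f^3(x,\gamma_1(s))&=-x_2s-s^2,\\
\gamma_2(s)&=(s,s^2), & f^3(x,\gamma_2(s))&=x_2s^2+x_1s^6-s^8,\\
\gamma_3(s)&=(1,1), & f^1(x,\gamma_3(s))&=2-x_1-x_2-x_3 .
\end{aligned}
\]
At level 0, use the coefficient of \(s\) on \(\gamma_1\) and that of \(s^2\) on \(\gamma_2\). Their gradients sum to zero, so (K2) holds with \(L_1=\{d:d_2=0\}\). At level 1, use the coefficient of \(s^6\) on \(\gamma_2\) and the constant coefficient on \(\gamma_3\). Condition (K1) holds at both levels, and
\[
(0,0,1)+(1,0,0)+(-1,-1,-1)=(0,-1,0)\perp L_1 .
\]
This is (K3), so \(x^*\) is optimal.

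No certificate consists only of straight arcs \(\gamma(s)=t^0+sv\). To see this, let \(x=(\varepsilon,0,2-\varepsilon/2)\) with \(0<\varepsilon<1\). Then \(f^1\) and \(f^2\) are negative on \(T\), and \(f^3=\varepsilon t_1^6-u\). There are three cases.

- If \(t^0\ne0\), then \(f^3<0\) near \(t^0\) as soon as \(\varepsilon<u(t^0)\).
- If \(t^0=0\) and \(v\ne0\), then \(u(sv)\) vanishes to order 2 or 4, so \(f^3<0\) for small \(s>0\).
- If \(t^0=v=0\), then \(f^3=0\) along the arc.

Given finitely many straight arcs, \(x\) therefore lies in all the sets \(F(\gamma)\) once \(\varepsilon\) is small. Its objective value is less than 2, so by Lemma 5 these arcs carry no certificate. Curved arcs are thus necessary in Theorem 5, even for affine constraints with polynomial coefficients on a square.
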